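# An Exactly Optimal Smoothing of the Max Function in Dimension Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely a convex function that is $1$-smooth in the infinity norm can approximate the max function on $\mathbb R^d$. Samakhoana and Grimmer found the optimal errors $1/4$ and $4/9$ for $d=2,3$ and left $d\ge4$ open. We solve the case $d=4$. The optimal error is $0.591392\ldots$, an explicit quadratic polynomial in $\arccos(2/3)$, and we construct a smoothing that attains it. This number is transcendental. Consequently, in dimension four no semialgebraic smoothing is optimal, and the standard smooth convex inequalities at a bounded number of sample points never prove the optimal bound. We also show that the lower bound of Samakhoana and Grimmer is strict for every $d\ge4$.

## 1 Introduction

Let $\sigma_{\max}(x)=\max_i x_i$ on $\mathbb R^d$. A convex function $f$ is a *$\delta$-smoothing* of $\sigma_{\max}$ if
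$$\|\nabla f(x)-\nabla f(y)\|_1\le\|x-y\|_\infty\quad\text{and}\quad|f(x)-\sigma_{\max}(x)|\le\delta\qquad\forall x,y\in\mathbb R^d .$$
We write $\delta^\star(d)$ for the least such $\delta$. The best overestimating smoothing has error $2\delta^\star(d)$. The centered LogSumExp function $\ln\sum_i\exp(x_i)-\frac12\ln d$ shows that $\delta^\star(d)\le\frac12\ln d$.

This constant matters in two settings. *(i) In nonsmooth optimization,* accelerated methods applied to a smoothed finite maximum have iteration bounds whose leading term is proportional to $\sqrt\delta$ [1, 2]. *(ii) In machine learning,* $\nabla f$ is a Lipschitz rule for turning scores into probabilities, and $2\delta$ bounds the expected score it loses [3, 4].

Samakhoana and Grimmer [5] bounded $\delta^\star(d)$ from below by the quantity
$$\gamma(1)=0,\qquad\gamma(d)=\max_{1\le j<d}\big\{\gamma(j)+(1-j/d)^2\big\}.$$

**Proposition 1.1** (Theorems 1.1 and 1.2 of [5]). *For every $d\ge2$, one has $\gamma(d)\le\delta^\star(d)<\frac12\ln d$. The lower bound is attained for $d=2,3$.*

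They asked for the optimal smoothing when $d\ge4$, and suggested that new sample points would give stronger lower bounds. Their proofs place $\delta^\star(4)$ between $0.5625$ and $0.6180$. We determine this value and show that no bounded number of sample points can certify it.

### 1.1 Our Contributions

For $d\ge4$, put $\nu_0=2/(d-1)$ and $\vartheta=\arccos\nu_0$. Let $(m_0,\eta_0)$ be the unique solution of the linear system
$$m_0+\eta_0=\frac{8(\vartheta-\sin\vartheta)}{(1-\cos\vartheta)\sin\vartheta},\qquad(1+2\nu_0)m_0+(2+\nu_0)\eta_0=8,\tag{1.1}$$
and define
$$\omega(d):=\frac1{16}\left(\eta_0^2+\frac{m_0(16+4\nu_0\eta_0-m_0)}{2+3\nu_0}\right).\tag{1.2}$$
Our first result is a lower bound obtained from a continuum of sample points.

**Theorem 1.1.** *For every $d\ge4$, one has $\delta^\star(d)\ge\omega(d)$ and $\delta^\star(d)>\gamma(d)$.*

Thus $\gamma(d)$ is exact only when $d\le3$. The sequence $\omega(d)$ is bounded, so it is directly useful only in small dimensions (Table 1). A recursion carries the strict improvement to larger $d$.

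| $d$ | $\gamma(d)$ | $\omega(d)$ | Upper bound from [5, Section 3] |
|---|---|---|---|
| 4 | 0.5625 | 0.5914 | 0.6180 |
| 5 | 0.6400 | 0.6954 | 0.7394 |
| 6 | 0.6944 | 0.7722 | 0.8382 |

*Table 1: Bounds on $\delta^\star(d)$, rounded to four digits.*

Our main result is a matching construction in dimension four.

**Theorem 1.2.** *With $r=\frac{144}{\sqrt5}\arccos\frac23-54=0.163777\ldots$, one has*
$$\delta^\star(4)=\omega(4)=\frac9{16}+\frac3{16}r-\frac{13}{192}r^2=0.591392\ldots$$
*The smoothing in (3.8) attains this value.*

For $d=2,3$, the optimal smoothings in [5] are piecewise quadratic, and a few sample points certify them. Both features fail at $d=4$. To state this, take points $y_1,\dots,y_N\in\mathbb R^4$. Consider the infimum of all $\delta$ for which there are values $f_i\in\mathbb R$ and gradients $\lambda_i$ in the probability simplex $\Delta_4$ such that, for all $i,j$,
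$$\begin{gathered}|f_i-\sigma_{\max}(y_i)|\le\delta,\qquad f_i\ge f_j+\langle\lambda_j,y_i-y_j\rangle+\tfrac12\|\lambda_i-\lambda_j\|_1^2,\\(f_j,\lambda_j)=(f_i,P\lambda_i)\ \text{ whenever }y_j=Py_i\text{ for a permutation matrix }P.\end{gathered}\tag{1.3}$$
Let $\gamma^{[N]}$ be the supremum of this infimum over all choices of the $N$ points. It is the best lower bound that (1.3) can give, even with points tending to infinity as in [5].

**Theorem 1.3.** *The number $\delta^\star(4)$ is transcendental. Moreover, $\gamma^{[N]}<\delta^\star(4)$ for every $N$, and no $\delta^\star(4)$-smoothing on $\mathbb R^4$ is semialgebraic.*

We do not determine $\delta^\star(d)$ for any $d\ge5$.

### 1.2 Related Works

**Constructions of Smoothings.** Our smoothing has the dual form introduced by Nesterov [1]. Sparsemax [3] and the optimal smoothings for $d=2,3$ in [5] arise in this way from quadratic regularizers. Theorem 1.3 rules out every semialgebraic regularizer at $d=4$. For smoothness in the Euclidean norm, the optimal smoothings of all sublinear functions are characterized in [6].

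**Lower Bounds from Sampled Inequalities.** Epasto et al. [4] proved a lower bound of order $\ln d$, and [5] sharpened it by optimizing over combinations of the inequalities in (1.3). Optimizing over such proofs is the idea behind performance estimation [7, 8]. We know of no earlier exact value of $\delta^\star(d)$ with $d\ge4$.

**Prediction with Expert Advice.** Smoothness here amounts to an upper bound on $\max_{v\in\{0,1\}^d}v^T\nabla^2f\,v$. The same operator appears in the prediction equation of Drenska and Kohn [9], which has been solved for four experts [10] and for five [11, 12]. From that literature we borrow the idea of integrating along a direction of maximal curvature and using symmetry where coordinates tie. The direction $(1,0,0,1)$ and the coordinates in (3.5) also appear there. Our problem has an obstacle and a free boundary at which the direction changes, and we use no results from those papers. The search for a majorant with directional concavity is in the spirit of Burkholder's method [13].

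### 1.3 The Lower Bound $\omega(d)$ as a Free Boundary Problem

This subsection is informal motivation. Any smoothing has curvature at most $1/4$ along each $v\in\{0,1\}^d$. An optimal overestimator should use all of this curvature along the paths that carry it down to $\sigma_{\max}$.

Consider the points $(u,0,0,-w,\dots,-w)$. Start at $u=0$, $w=m$, and move with curvature $1/4$ along $(1,0,0,1,\dots,1)$ for a length $\xi$. Then move with curvature $1/4$ along $(1,0,\dots,0)$ for a length $\eta$, until the graph touches $\sigma_{\max}$. Symmetry at the starting point and smooth fit at the turning point give a differential equation for $\xi$ and $\eta$. It becomes linear when the curvature of $m\mapsto f(0,0,0,-m,\dots,-m)$ is used as the independent variable, and its regular solution produces the arccosine.

Section 2 shows that this picture gives a valid lower bound. Section 3 extends it from the plane to the whole space when $d=4$.

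## 2 Proof of Theorem 1.1 – A Continuum of Sample Points

Throughout, $e_i$ are the standard basis vectors and $e$ is the all-ones vector. We first define the lengths $\xi$ and $\eta$. For $\mu\in[0,1]$, let $\nu=1-\mu$ and
$$\phi(\mu)=\sum_{n\ge0}\phi_n\mu^n,\quad\phi_n=\frac{8\,(n+1)!}{(2n+5)!!},\qquad\xi=\frac{d}{d\mu}(\mu\phi),\qquad\eta=\xi+3\phi .$$
These series have positive coefficients and radius of convergence $2$. Since $\phi_0=8/15$ and $(2n+5)\phi_n=(n+1)\phi_{n-1}$, we have $(2-\mu)\xi+(3-\mu)\phi=8/3$. Equivalently,
$$\xi+\nu\eta=\tfrac83-2\mu\phi,\qquad\eta+\nu\xi=\tfrac83+\mu\phi.\tag{2.1}$$
Differentiating, with a dot denoting $d/d\mu$, gives
$$\dot\xi+\nu\dot\eta=\eta-2\xi,\qquad\dot\eta+\nu\dot\xi=2\xi.\tag{2.2}$$
Euler's series $\vartheta/\sin\vartheta=\sum_{n\ge0}\frac{n!}{(2n+1)!!}(1-\cos\vartheta)^n$ shows that $\xi+\eta=\frac8\mu\big(\frac\vartheta{\sin\vartheta}-1\big)$ at $\mu=1-\cos\vartheta$. Together with (2.1), this identifies the solution of (1.1) as
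$$m_0=\xi(\mu_0),\qquad\eta_0=\eta(\mu_0),\qquad\text{where }\mu_0=1-\nu_0 .$$

For $m\ge m_0$, let $\mu(m)$ solve
$$\mu'=-\frac{\mu}{2\xi(\mu)},\qquad\mu(m_0)=\mu_0 .$$
This solution exists for all $m\ge m_0$ and is positive and strictly decreasing. We now regard $\nu,\phi,\xi,\eta$ as functions of $m$, with primes denoting $d/dm$. Then $\xi\le m_0$, and $\xi'$ is bounded and negative. Define
$$g(m)=\tfrac18\big(\eta^2+2\nu\xi\eta+\xi^2\big).$$
By (2.2), $4\dot g=\eta(\dot\eta+\nu\dot\xi)+\xi(\dot\xi+\nu\dot\eta)-\xi\eta=6\xi\phi$. Hence
$$g'=-\tfrac34\mu\phi,\qquad g''=\tfrac38\mu,\qquad\eta'+\nu\xi'=-\mu.\tag{2.3}$$

Now take any $\delta$-smoothing, average it over coordinate permutations, and add $\delta$. The resulting $f$ is convex, $1$-smooth and permutation invariant, with $\sigma_{\max}\le f\le\sigma_{\max}+2\delta$. Its gradients lie in $\Delta_d$ (see [5, Lemmas 2.1 and 2.2]), so $f(x+te)=f(x)+t$. Applying the descent lemma to the step $t(v-e/2)$ gives
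$$f(x+tv)\le f(x)+t\langle\nabla f(x),v\rangle+t^2/8\qquad\forall v\in\{0,1\}^d,\ t\in\mathbb R.\tag{2.4}$$

Let $\Psi(u,w)=f(u,0,0,-w,\dots,-w)$ and $D=\partial_u-\partial_w$. Both $\partial_u$ and $D$ correspond to directions in $\{0,1\}^d$, so (2.4) applies to them. Tied coordinates have equal partial derivatives, and all partial derivatives sum to one. Thus $D\Psi=1-2\partial_2f$, and
$$D\Psi=\tfrac13(1-2\partial_w\Psi)\ \text{ if }u=0,\qquad D\Psi=1-\nu_0(1-\partial_u\Psi)\ \text{ if }w=0.\tag{2.5}$$

**Lemma 2.1.** *One has $\Psi(0,m_0)\ge g(m_0)$ and $\Psi(m_0,0)\ge m_0+\eta_0^2/8$.*

*Proof of Lemma 2.1.* For $m\ge m_0$, consider the turning point $\pi=(\xi,m-\xi)$ and the residuals
$$\begin{aligned}X&=\Psi(0,m)-g,&Y&=\Psi(\pi)-\xi-\eta^2/8,\\Z_1&=\partial_u\Psi(\pi)-(1-\eta/4),&Z_2&=D\Psi(\pi)-(1-\nu\eta/4).\end{aligned}$$
The functions $X$ and $Y$ are bounded and $C^1$. We show that both are nonnegative, and the lemma is then the case $m=m_0$.

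Apply (2.4) from $(0,m)$ to $\pi$, from $\pi$ to $(0,m)$, and from $\pi$ to $\pi+(\eta,0)$. This gives, respectively,
$$Y\le X-\tfrac23\xi X',\qquad X\le Y-\xi Z_2,\qquad0\le Y+\eta Z_1.\tag{2.6}$$
The first inequality uses (2.5) and the identity $\frac13(1-2g')=1-\frac14(\xi+\nu\eta)$. The third uses $f\ge\sigma_{\max}$. The chain rule and the last identity in (2.3) give $Y'=Z_1-(1-\xi')Z_2$. Therefore
$$Y'\ge-\frac Y\eta+\frac{1-\xi'}{\xi}(X-Y).\tag{2.7}$$
At $m=m_0$ we have $\pi=(m_0,0)$, so (2.5) gives $Z_2=\nu_0Z_1$. Then (2.6) yields
$$X(m_0)\le(1+\nu_0m_0/\eta_0)\,Y(m_0).\tag{2.8}$$

We claim that $X\ge\inf Y$ everywhere. If $X(m_1)<\inf Y$, the first inequality in (2.6) forces $X'\le-\frac3{2m_0}(\inf Y-X(m_1))$ on $[m_1,\infty)$. This contradicts the boundedness of $X$.

Suppose now that $\inf Y=-\epsilon<0$, and let $K>0$ be an upper bound on $(1-\xi')\eta/\xi$. Since $X\ge-\epsilon$, inequality (2.7) gives $\eta Y'\ge-Y-K(\epsilon+Y)$. Put
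$$\kappa=\max\left\{\frac K{1+K},\ \frac1{1+\nu_0m_0/\eta_0}\right\}<1 .$$
Then $Y(m_0)\ge-\kappa\epsilon$ by (2.8), and $Y'>0$ wherever $Y<-\kappa\epsilon$. Hence $Y\ge-\kappa\epsilon$ everywhere, a contradiction. $\square$

It remains to carry these bounds to the origin. For $0<m\le m_0$, applying (2.4) in both directions between $(0,m)$ and $(m,0)$ gives $D\Psi(m,0)-D\Psi(0,m)\le m/4$. By (2.5), this says
$$\frac d{dm}\big[2\Psi(0,m)+3\nu_0\Psi(m,0)\big]\le\tfrac34m+3\nu_0-2 .$$
Integrating over $[0,m_0]$ and using Lemma 2.1,
$$(2+3\nu_0)f(0)\ge2g(m_0)+3\nu_0\Big(m_0+\frac{\eta_0^2}8\Big)-\frac38m_0^2+(2-3\nu_0)m_0=2(2+3\nu_0)\,\omega(d).$$
Since $f(0)\le2\delta$, we conclude that $\delta^\star(d)\ge\omega(d)$.

For the second claim, recall that $2\delta^\star(d)$ is the least value of $\max h-\min h$ over functions $h\colon\Delta_d\to\mathbb R$ that are $1$-strongly convex in the one-norm [5, Appendix A]. We may take $h$ permutation invariant. Let $x^{(j)}$ be the uniform distribution on the first $j$ coordinates. Restricting $h$ to the corresponding face gives $h(x^{(1)})-h(x^{(j)})\ge2\delta^\star(j)$. Strong convexity at the minimizer $x^{(d)}$ gives $h(x^{(j)})-h(x^{(d)})\ge2(1-j/d)^2$. Thus
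$$\delta^\star(d)\ge\delta^\star(j)+(1-j/d)^2\qquad(1\le j<d).\tag{2.9}$$

We prove $\delta^\star(d)>\gamma(d)$ by induction. Table 1 covers $d=4,5$. For $d\ge6$, write $\gamma(d)=\gamma(j)+(1-j/d)^2$ with $j<d$. If $j\ge4$, the claim follows from (2.9) and the inductive hypothesis. If $j=1,2,3$, then $\gamma(d)-(1-4/d)^2$ equals, respectively,
$$\frac6d-\frac{15}{d^2}\le\frac7{12},\qquad\frac14+\frac4d-\frac{12}{d^2}\le\frac7{12},\qquad\frac49+\frac2d-\frac7{d^2}\le\frac{37}{63}.$$
All three bounds are below $0.59<\delta^\star(4)$, so (2.9) with $j=4$ completes the proof. $\square$

## 3 Proof of Theorem 1.2 – An Optimal Smoothing

Now let $d=4$, so $\mu_0=1/3$. Solving (1.1) gives $m_0=4r$, $\eta_0=3-\frac78m_0$ and $\phi(\mu_0)=1-\frac58m_0$. Hence
$$\alpha:=2\omega(4)=\tfrac98+\tfrac3{32}m_0-\tfrac{13}{1536}m_0^2=\tfrac98+\tfrac38r-\tfrac{13}{96}r^2 .$$
We will construct a function $G\ge\sigma_{\max}$ with $G(0)=\alpha$ and curvature at most $1/4$ along every $v\in\{0,1\}^4$. It need not be convex or differentiable, since conjugation will supply both properties at the end.

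Extend $g$ to $m\le m_0$ by
$$g(m)=\alpha-\frac m4+\frac{3m^2}{32}-\frac{m^3}{96m_0},$$
and write $k=g''$.

**Lemma 3.1.** *The function $g$ is $C^3$. On $[0,\infty)$, one has $0<k\le\frac3{16}$ and $k'<0$. On $(m_0,\infty)$, one has $\xi<m_0\le\frac32\xi$ and*
$$k''>0,\qquad k+2m_0k'<0,\qquad k'+m_0k''<0,\qquad k''+sk'''\ge0\quad\forall s\in[0,m_0].\tag{3.1}$$
*Also, $k''(m_0^+)>0=k''(m_0^-)$.*

*Proof of Lemma 3.1.* By (2.3), both definitions of $g$ give the same values at $m_0$:
$$g=\tfrac98-\tfrac5{32}m_0+\tfrac{115}{1536}m_0^2,\qquad g'=-\tfrac14+\tfrac5{32}m_0,\qquad k=\tfrac18,\qquad k'=-\tfrac1{16m_0}.$$
For $m\le m_0$ we have $k=(3m_0-m)/(16m_0)$, and the claims there are immediate.

The coefficients $(n+1)\phi_n$ of $\xi$ decrease from $8/15$. For $\mu\le1/3$, comparison with a geometric series gives $\frac8{15}\le\xi\le\frac45$ and $\mu\dot\xi\le\frac25$. Thus $m_0\le\frac32\xi$, and $\zeta:=\mu\dot\xi/\xi$ lies in $[0,\frac34]$. Moreover, $\zeta$ is nondecreasing in $\mu$, because positivity of the coefficients makes $\ln\xi$ convex in $\ln\mu$. For $m>m_0$,
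$$k=\frac{3\mu}8,\qquad k'=-\frac{k}{2\xi},\qquad k''=-\frac{(1-\zeta)k'}{2\xi}=\frac{3\mu}{32}\cdot\frac{1-\zeta}{\xi^2}.$$
The factor $(1-\zeta)/\xi^2$ is nondecreasing in $m$, so $k'''/k''\ge\mu'/\mu=-1/(2\xi)$. The remaining claims follow from $\xi<m_0<2\xi$. $\square$

We work on the cone $\mathcal C=\{x_1\ge x_2\ge x_3\ge x_4\}$, using the gaps
$$u=x_1-x_2,\qquad z=x_2-x_3,\qquad w=x_3-x_4,\qquad m=u+w .$$
Define $F=F_0+R$ on $\mathbb R^4$ by
$$F_0=\frac{x_1+x_2+x_3}3+\frac{u^2+uz+z^2}8,\qquad R=g(m)+\frac23g'(m)(z-u)-\frac23k(m)\,uz.\tag{3.2}$$
The function $F$ is $C^1$, is smooth on each of the half-spaces $m\le m_0$ and $m\ge m_0$, and satisfies $F(x+te)=F(x)+t$.

The quadratic $F_0$ is symmetric in $x_1,x_2,x_3$. For $v\in\{0,1\}^4$, its second directional derivative $\partial_v^2F_0$ equals $0$ if $v_1=v_2=v_3$ and $1/4$ otherwise. The curvature of $F$ is governed by
$$S=k(m)+2k'(m)(u+z)+2k''(m)\,uz.\tag{3.3}$$

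**Lemma 3.2.** *The following hold on $\mathcal C$. Where $m=m_0$, they hold for each of the two smooth pieces of $F$.*

1. *One has $\partial_1^2F=\frac14-\frac13S$. If $S\ge0$, then $\partial_v^2F\le\frac14$ for all $v\in\{0,1\}^4$.*
2. *If $u\le m_0$, then $\partial_1\partial_v^2F\le0$ for $v=e_1+e_j$ with $j=2,3,4$.*
3. *One has $\partial_1F=\partial_2F$ where $u=0$, and $\partial_2F=\partial_3F$ where $z=0$. On $m\le m_0$, the function $F$ agrees with a polynomial symmetric in $x_3,x_4$.*

*Proof of Lemma 3.2.* In the variables $(u,z,m)$, the vectors $e_1,\dots,e_4$ become $(1,0,1)$, $(-1,1,-1)$, $(0,-1,1)$ and $(0,0,-1)$. We have $R_{uu}=R_{zz}=0$ and
$$R_{uz}=-\tfrac23k,\quad R_{um}=-\tfrac23(k+k'z),\quad R_{zm}=\tfrac23(k-k'u),\quad R_{mm}=k+\tfrac23k'(z-u)-\tfrac23k''uz .$$
Therefore
$$\begin{aligned}\partial_1^2F&=\tfrac14-\tfrac13S,&\partial_2^2F&=\tfrac14-\tfrac13S+\tfrac43k'u,\\\partial_3^2F&=\tfrac14-\tfrac13S+\tfrac43k'(u+z),&\partial_4^2F&=\tfrac43k-\tfrac13S+\tfrac43k'z,\\\partial_{e_1+e_2}^2F&=\partial_{e_1+e_4}^2F=\tfrac14,&\partial_{e_1+e_3}^2F&=\tfrac14-\tfrac83k''uz.\end{aligned}\tag{3.4}$$
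Since $v$ and $e-v$ give the same second derivative, this covers every nontrivial direction. Part 1 now follows from Lemma 3.1. So does part 2, because $\partial_1\partial^2_{e_1+e_3}F=-\frac83z(k''+uk''')$.

For part 3, we compute
$$(\partial_1-\partial_2)R=-\tfrac23u(k+2k'z),\qquad(\partial_2-\partial_3)R=-\tfrac23z(k-2k'u).$$
Finally, let $\bar x$ be the mean of the four coordinates, and put $a=(m+2z)/4$, $b=m/4$, $c=(2u-m)/4$. Substituting the cubic $g$ into (3.2) gives
$$F=\alpha+\bar x+\frac{a^2+b^2+c^2}2+\frac{abc}{6r}\qquad(m\le m_0).\tag{3.5}$$
Exchanging $x_3$ and $x_4$ fixes $a$ and exchanges $b$ and $c$. $\square$

Where $S<0$, the function $F$ curves too much along $e_1$. We repair this with tangent parabolas. For $x\in\mathcal C$, define
$$\begin{aligned}T(x,t)&=F(x-te_1)+t\,\partial_1F(x-te_1)+t^2/8,\\G(x)&=\min\big\{T(x,t):\ \max\{0,u-m_0\}\le t\le u\big\}.\end{aligned}\tag{3.6}$$
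Extend $G$ to $\mathbb R^4$ by sorting coordinates. Then $G$ is continuous and permutation invariant, with $G(x+te)=G(x)+t$ and $G(0)=\alpha$.

**Lemma 3.3.** *One has $G\ge\sigma_{\max}$.*

*Proof of Lemma 3.3.* Put $p=1-\partial_1F$ and $E=F-x_1-2p^2$. With $y=x-te_1$,
$$T(x,t)-x_1=F(y)-y_1-t\,p(y)+t^2/8\ge E(y).$$
So it suffices to prove $E\ge0$ whenever $0\le u\le\min\{m,m_0\}$. We do this for every real $z$.

*Case $m\ge m_0$.* Let $\theta=u/\xi\in[0,\frac32]$ and $\rho=\xi-u$. Substituting (2.1) and (2.3) into (3.2) gives
$$\begin{aligned}8(F-x_1)&=\eta^2+2\nu\eta\rho+\rho^2-\big[(1+\mu)\eta+(1-2\mu)\rho\big]z+z^2,\\4p&=\eta+\nu\rho-\tfrac12(1+\mu\theta)z .\end{aligned}$$
Hence, with $W=3\phi/\xi-\nu\theta$,
$$8E=\mu(2-\mu)\rho^2-\mu W\rho z+\tfrac14\big(4-(1+\mu\theta)^2\big)z^2 .$$
Since $0<\phi\le\xi$ and $\frac23\le\nu\le1$, we have $|W|\le V:=3-\frac23\theta$, and $V\in[2,3]$. Using $\mu\le\frac13$,
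$$\mu W^2\le V\le\tfrac53\big(V-\tfrac14\big)\le(2-\mu)\big(4-(1+\mu\theta)^2\big).$$
The quadratic form in $(\rho,z)$ therefore has nonpositive discriminant, and $E\ge0$.

*Case $m\le m_0$.* Write $(a,b,c)=r(1+A,1+B,1+C)$, and set $\Sigma=A+B+C$ and $\Pi=AB+BC+CA$. From (3.5) and $x_1=\bar x+a+b+c$,
$$F-x_1=\frac{\eta_0^2}8-\frac{r\eta_0}3\Sigma+r^2\Big(\frac{\Sigma^2}2-\frac{5\Pi}6+\frac{ABC}6\Big),\qquad p=\frac{\eta_0}4-\frac r3\Big(\Sigma+\frac\Pi8\Big).$$
Thus, with $\chi=\frac16(5-\eta_0/m_0)\approx0.216$,
$$\frac E{r^2}=\frac{\Sigma^2}2-\chi\Pi+\frac{ABC}6-\frac29\Big(\Sigma+\frac\Pi8\Big)^2.\tag{3.7}$$
Fix $A$ and $\beta=-(B+C)/2=1-u/m_0\in[0,1]$. As $m$ ranges over $[u,m_0]$, the product $BC$ ranges over $[0,\beta^2]$. The expression (3.7) is concave in this product, so only the endpoints need checking.

The endpoint $BC=0$ is $m=m_0$, which the first case covers. At the other endpoint $B=C=-\beta$, and
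$$\frac E{r^2}=\Big[\frac12-\frac29\Big(1-\frac\beta4\Big)^2\Big]\Sigma^2+\Big[2\chi+\frac\beta3-\frac{\beta^2}{24}\Big]\beta\Sigma+\Big[3\chi+\frac\beta3-\frac{\beta^2}{32}\Big]\beta^2 .$$
Let $\ell=2\chi+\beta/3\in[0,1]$. The first bracket is at least $\frac5{18}$, the second lies in $[0,\ell]$, and the third is at least $\frac9{10}\ell$. The discriminant is at most $\ell^2-\ell\le0$, so $E\ge0$. $\square$

**Lemma 3.4.** *For all $x\in\mathbb R^4$ and $v\in\{0,1\}^4$, the function $\tau\mapsto G(x+\tau v)-\tau^2/8$ is concave.*

*Proof of Lemma 3.4.* We establish two local statements.

**(a)** If $u,z,w>0$, then $\limsup_{\tau\to0}\tau^{-2}\big[G(x+\tau v)+G(x-\tau v)-2G(x)\big]\le\frac14$.

**(b)** If $x\in\mathcal C$ and exactly one of $u,z,w$ vanishes, then there is a vector $\lambda$ with $G(\tilde x)\le G(x)+\langle\lambda,\tilde x-x\rangle+o(\|\tilde x-x\|)$ as $\tilde x\to x$ in $\mathbb R^4$.

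These imply the lemma. Almost every line in direction $v$ meets the hyperplanes $x_i=x_j$ at finitely many points, each lying on only one hyperplane. Between these points the function is concave by (a) and Schwarz's criterion: a continuous function whose upper symmetric second derivative is everywhere nonpositive is concave. At these points, (b) shows that the left derivative is at least the right derivative. Continuity of $G$ extends concavity to all lines.

To prove (a) and (b), let $t$ attain the minimum in (3.6). Let $y=x-te_1$, and let $s=u-t$ be the first gap of $y$. With $z,w$ fixed, view $S$ as a function of the first gap. By Lemma 3.2(1), the derivative of $T(x,u-s)$ in $s$ is $-(u-s)S(s)/3$ except at the one point $s+w=m_0$. Minimality therefore gives
$$S(s^-)\ge0\ \text{ if }s>0,\qquad S(s^+)\le0\ \text{ if }s<\min\{u,m_0\}.\tag{$*$}$$
The only possible discontinuity of $S$ is at $s+w=m_0$, where it jumps upward by $2k''(m_0^+)sz$.

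In both (a) and (b) we have $s<m_0$. Indeed, if $w>0$, then (3.1) gives
$$S(m_0)=(k+2m_0k')+2z(k'+m_0k'')<0,$$
with $k$ and its derivatives evaluated at $m_0+w$. If $w=0$ and $z>0$, then $S(m_0^-)=-z/(8m_0)<0$. In either case $(*)$ excludes $s=m_0$.

*Proof of (a).* In each of three cases, we bound $G$ near $x$ along the line by a function that agrees with it at $x$ and has curvature at most $1/4$ there.

*Case $s=u$.* Here $G\le F$ near $x$, with equality at $x$. By $(*)$, $S(s^+)\ge S(s^-)\ge0$. So Lemma 3.2(1) bounds both one-sided second derivatives of the $C^1$ function $F$ along $v$ by $1/4$.

*Case $0<s<u$.* Now $S(s^-)\ge0\ge S(s^+)$. Since $sz>0$, a jump at $s$ would be strictly upward. Hence $F$ is smooth near $y$ and $S(y)=0$, which means $\partial_1^2F(y)=\frac14$.

After replacing $v$ by $e-v$ if needed, write $v=\hat v+\iota e_1$ with $\hat v\in\{0,e_1+e_2,e_1+e_3,e_1+e_4\}$ and $\iota\in\{0,\pm1\}$. As $t$ is interior to its admissible interval, for small $\tau$ we have
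$$G(x+\tau v)\le T(x+\tau v,t+\iota\tau)=F(y+\tau\hat v)+(t+\iota\tau)\,\partial_1F(y+\tau\hat v)+(t+\iota\tau)^2/8 .$$
The second derivative of the right side at $\tau=0$ is
$$\partial_{\hat v}^2F(y)+2\iota\,\partial_{\hat v}\partial_1F(y)+\frac{\iota^2}4+t\,\partial_1\partial_{\hat v}^2F(y)=\partial_v^2F(y)+t\,\partial_1\partial_{\hat v}^2F(y).$$
This is at most $1/4$ by parts 1 and 2 of Lemma 3.2.

*Case $s=0$.* Here $(*)$ gives $k(w)+2k'(w)z\le0$. The choice $t=u$ is always admissible, so $G$ is bounded above on $\mathcal C$, with equality at $x$, by the $C^2$ function
$$\Phi=F_0+g(w)+\tfrac13g'(w)(u+2z).$$
Replacing $v$ by $e-v$ if needed, assume $v_3=0$. If $v_4=0$, then $\partial_v^2\Phi=\partial_v^2F_0\le\frac14$. If $v_4=1$, put $j=v_1+v_2$. Then
$$\partial_v^2\Phi=\partial_v^2F_0+k+\tfrac13k'(u+2z)-\tfrac23jk\le\partial_v^2F_0+\tfrac23(1-j)k .$$
For $j\ge1$ this is at most $\frac14$. For $j=0$ we have $\partial_v^2F_0=0$, and the bound is $\frac23k\le\frac18$.

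*Proof of (b).* It suffices to find a function $\Phi$, differentiable at $x$, that bounds $G$ from above on $\mathcal C$ near $x$, agrees with it at $x$, and has equal partial derivatives in the two tied coordinates. By the symmetry of $G$, the vector $\lambda=\nabla\Phi(x)$ then works on both sides of the hyperplane.

If $u=0$, take $\Phi=F$ and apply Lemma 3.2(3).

If $w=0$, take $\Phi(\tilde x)=T\big(\tilde x,(t/u)(\tilde x_1-\tilde x_2)\big)$. Since $s<m_0$, this choice is admissible near $x$ and involves only the polynomial (3.5). It is therefore symmetric in $\tilde x_3,\tilde x_4$.

If $z=0$ and $t=0$, take $\Phi=F$ again.

If $z=0$ and $t>0$, then $(*)$ gives $k(s+w)+2sk'(s+w)\le0$, so $s>0$. It also forces $s+w>m_0$, since otherwise the left side equals $(3m_0-3s-w)/(16m_0)>0$. Thus $t$ remains admissible near $x$, and $\Phi=T(\cdot,t)$ is smooth there. The function $(\partial_2-\partial_3)F$ vanishes on $z=0$, and hence so does its derivative along $e_1$. It follows that $\partial_2\Phi(x)=\partial_3\Phi(x)$. $\square$

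We can now define the optimal smoothing:
$$f(x)=\max_{\lambda\in\Delta_4}\big\{\langle\lambda,x\rangle-h(\lambda)\big\}-\frac\alpha2,\qquad h(\lambda)=\sup_{y\in\mathbb R^4}\big\{\langle\lambda,y\rangle-G(y)\big\}.\tag{3.8}$$
Since $G(0)=\alpha$ and $G\ge\sigma_{\max}$, we have $-\alpha\le h\le0$ on $\Delta_4$. So $f$ is convex and $|f-\sigma_{\max}|\le\alpha/2$.

To check smoothness, take $\lambda,\lambda'\in\Delta_4$ and $\theta\in[0,1]$, and put $L=\|\lambda-\lambda'\|_1$. Let $v$ be the indicator vector of $\{i:\lambda_i>\lambda_i'\}$, so that $\langle\lambda-\lambda',v\rangle=L/2$. For any $y$, test $h(\lambda)$ at $y+2(1-\theta)Lv$ and $h(\lambda')$ at $y-2\theta Lv$. Lemma 3.4 gives
$$\theta h(\lambda)+(1-\theta)h(\lambda')\ge\langle\theta\lambda+(1-\theta)\lambda',y\rangle-G(y)+\theta(1-\theta)\big(L^2-\tfrac12L^2\big).$$
Taking the supremum over $y$ shows that the closed function $h$ is $1$-strongly convex on $\Delta_4$ in the one-norm. The conjugate of such a function is $1$-smooth in the infinity norm [14, Theorem 5.26]. Hence $f$ is an $\omega(4)$-smoothing, and Theorem 1.1 shows that it is optimal. $\square$

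## 4 Proof of Theorem 1.3 – No Finite Certificate

Let $\vartheta=\arccos\frac23$. Lindemann's theorem states that the exponential of a nonzero algebraic number is transcendental [15]. Since $\exp(i\vartheta)=(2+i\sqrt5)/3$ is algebraic, $\vartheta$ is transcendental. By Theorem 1.2, $\delta^\star(4)$ is a nonconstant polynomial in $\vartheta$ with algebraic coefficients, so it is transcendental too.

The other two claims use a consequence of Tarski's quantifier elimination [16]. A subset of $\mathbb R$ defined by a first-order formula built from polynomial inequalities with rational coefficients is a finite union of points and intervals, whose finite endpoints are algebraic.

For fixed $N$, the conditions (1.3) and the infimum and supremum defining $\gamma^{[N]}$ can be expressed by such a formula. A permutation invariant optimal smoothing supplies a solution of (1.3), so $0\le\gamma^{[N]}\le\delta^\star(4)$. Thus $\gamma^{[N]}$ is an algebraic number, and the upper inequality is strict.

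Finally, suppose that some $\delta^\star(4)$-smoothing is semialgebraic. Its graph is described by finitely many polynomial conditions. Replace their real coefficients by a vector of variables $c$. Let $I$ be the set of $\delta$ such that, for some $c$, these conditions describe the graph of a $\delta$-smoothing. Being the graph of a convex, $1$-smooth function within $\delta$ of $\sigma_{\max}$ is a first-order property, so $I$ is defined by a formula with rational coefficients. Then $\min I=\delta^\star(4)$ is algebraic, a contradiction. $\square$
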